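# Admissible Dimensions of Harmonic Oscillator Covariance Kernels for Spatiotemporal Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid spectral method turns the linear damped harmonic oscillator (LDHO) into non-separable space-time covariance kernels. Each kernel is built for one spatial dimension $d$. We ask in which dimensions $D>d$ the same function is still a covariance. The answer depends on $D-d$, the quality factor $Q$ of the oscillator, and the inverse interaction strength $x$. For linear dispersion, we prove that the kernel is admissible in every dimension if and only if $Q\le1/\sqrt2$ and $x\ge3$. If $x<3$, it fails already in dimension $d+1$. For quadratic dispersion, the maximal dimension is always finite. When $Q\le1/2$, it is determined exactly by a cubic that does not involve $Q$. When $Q>1/2$, we find its sharp asymptotics as $x\to\infty$, which change at the onset of resonance, $Q=1/\sqrt2$. The exact result extends to Matérn modes of smoothness at least $1/2$ and to products of such spectra, with a confluent hypergeometric function in place of the cubic.

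## I. Introduction

Gaussian process models require non-negative definite covariance kernels. For radial functions this property depends on the dimension of the input space, and finding the admissible dimensions of a given function is a classical problem [2]. It has practical consequences whenever a kernel is reused with additional inputs.

Many non-separable space-time kernels are tied to a dimension. Cressie and Huang [3] obtain them by Fourier inversion in $\mathbb R^d$. Gneiting's class [4] has the form $\psi(t)^{-d/2}\varphi(r^2/\psi(t))$. Zastavnyi and Porcu [5] proved that this is admissible in dimension $d$ for all bounded completely monotone $\varphi$ exactly when $e^{-s\psi}$ is non-negative definite for all $s>0$. White and Porcu [6] stress the restriction to a fixed $d$ and study dimension-free analogues on spheres.

Hristopulos [1] introduced kernels whose spatial Fourier modes are damped oscillators with a common quality factor. The construction works for every $d$, but the resulting function changes with $d$. These kernels are differences of two terms, or real parts of complex terms, so the characterization in [5] does not apply to them. To our knowledge, their admissibility above dimension $d$ has not been studied.

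We classify the LDHO kernels that are admissible in all dimensions, and we find the exact maximal dimension of every overdamped or critically damped kernel. For the underdamped kernels whose maximal dimension is finite, we obtain its sharp asymptotics for weak interaction.

Several of our tools are known. They are the mode-by-mode criterion of [3]–[5], Matheron's descente [7], and the criterion for mixtures of the spherical model [8]. The idea of following zeros under backward heat flow is familiar from de Bruijn–Newman theory [9]. The main new steps are the positivity results in Lemmas 2 and 4.

Section II fixes notation and reduces the problem to functions of time. Sections III and IV treat linear and quadratic dispersion. Section V draws consequences, Section VI treats other temporal modes, and Section VII concludes. The longer proofs are in the Appendices.

## II. Methods and Procedures

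### A. Notation and definitions

We write $r$ for the spatial distance and $t$ for the time lag, and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$.

**Definition 1 (Maximal dimension).** A function $C(r,t)$ is *admissible in dimension $D$* if $C(\|\mathbf r\|,t)$ is non-negative definite on $\mathbb R^D\times\mathbb R$. The supremum of such $D$ is denoted by $D_{\max}(C)$.

By restriction, admissibility in one dimension implies admissibility in all lower dimensions.

### B. The LDHO kernels

An oscillator with natural frequency $\tilde\omega_0$ and damping time $\tilde\tau_c$ has quality factor $Q=\tilde\omega_0\tilde\tau_c$, a parametrization also used in [10]. Let $\lambda_1,\lambda_2$ be the roots of $\lambda^2-\lambda/Q+1=0$. For a holomorphic function $g(u)$, define

$$
\mathcal T[g](t)=\frac{\lambda_2\,g(\lambda_1|t|)-\lambda_1\,g(\lambda_2|t|)}{\lambda_2-\lambda_1}. \tag{1}
$$

At $Q=1/2$ we take the limit $g(|t|)-|t|g'(|t|)$. The normalized oscillator covariance is $\rho_Q=\mathcal T[e^{-u}]$, with spectral density

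$$
S_Q(\omega)=\frac{2/Q}{\omega^4+(Q^{-2}-2)\omega^2+1}=\frac{2/Q}{(\omega^2+\lambda_1^2)(\omega^2+\lambda_2^2)}. \tag{2}
$$

The oscillator is underdamped if $Q>1/2$. It is *resonant*, meaning that $S_Q$ peaks away from zero, if $Q>1/\sqrt2$.

The two families in [1] have temporal Fourier modes proportional to

$$
e^{-\epsilon k^2}\rho_Q\big(\tilde\omega_0(1+bk^2)\tau\big)\quad\text{and}\quad e^{-\epsilon k}\rho_Q\big(\tilde\omega_0(1+\xi k)\tau\big).
$$

Their *inverse interaction strengths* are $x=\epsilon/b$ and $x=\epsilon/\xi$. We measure length in units of $\sqrt\epsilon$ and $\epsilon$, respectively, and time in units of $x/\tilde\omega_0$. The modes become $e^{-k^2}\rho_Q((x+k^2)t)$ and $e^{-k}\rho_Q((x+k)t)$. Fourier inversion in $\mathbb R^d$ gives the normalized kernels

$$
G_d(r,t)=\mathcal T\!\left[\frac{e^{-xu}}{(1+u)^{d/2}}\exp\!\Big(-\frac{r^2}{4(1+u)}\Big)\right]\!(t), \tag{3}
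$$

$$
P_d(r,t)=\mathcal T\!\left[\frac{(1+u)\,e^{-xu}}{\big((1+u)^2+r^2\big)^{(d+1)/2}}\right]\!(t). \tag{4}
$$

Both are admissible in dimension $d$ by construction. We also allow $d=0$ in (3) and (4).

*Remark 1 (Closed forms).* We take the spectral densities of [1] as the definition of the kernels. The closed forms in the arXiv version of [1] differ from (3) and (4) in two respects. The underdamped quadratic formula has the opposite sign of $g_{\rm im}$. The overdamped and critically damped linear formulas omit the factor corresponding to $1+u$.

### C. Temporal Fourier modes in higher dimensions

From now on $D>d$ and $m=(D-d)/2$.

**Lemma 1 (Mode criterion).** The kernel $G_d$ or $P_d$ is admissible in dimension $D$ if and only if $\mathcal T[g_k]$ is non-negative definite for every $k>0$, where

$$
g_k(u)=(1+u)^m e^{-(x+k^2)u}\quad\text{for }G_d, \tag{5}
$$

$$
g_k(u)=e^{-xu}(1+u)^{\mu+1}\frac{K_\mu(k(1+u))}{K_\mu(k)}\quad\text{for }P_d. \tag{6}
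$$

Here $\mu=m-1/2$, and $K_\mu$ is the modified Bessel function of the second kind.

*Proof.* Let $\operatorname{Re}a>0$. Up to positive constants, the spectral densities on $\mathbb R^D$ of $a^{-d/2}e^{-r^2/4a}$ and $(a^2+r^2)^{-(d+1)/2}$ are $a^me^{-ak^2}$ and $(a/k)^\mu K_\mu(ak)$. Both are integrable, locally uniformly in $a$. Setting $a=1+u$ therefore gives

$$
C(\|\mathbf r\|,t)=\int_{\mathbb R^D}e^{i\mathbf k\cdot\mathbf r}\,p(k)\,\mathcal T[g_k](t)\,d\mathbf k,\qquad p(k)>0.
$$

Sufficiency follows. Conversely, if $C$ is admissible, then $\sum_{j,l}c_jc_lC(\|\mathbf r\|,t_j-t_l)$ is non-negative definite in $\mathbf r$ for all real $c_j,t_j$. Its spectral density is continuous for $k>0$, and hence non-negative there. ∎

**Proposition 1 (Two additional dimensions).** Put

$$
x_Q=\begin{cases}3,&Q\le1/\sqrt2,\\ 1+4Q^2/\sqrt{4Q^2-1},&Q>1/\sqrt2.\end{cases}
$$

For $y>0$, the function $\mathcal T[(1+u)e^{-yu}]$ is non-negative definite if and only if $y\ge x_Q$. Consequently, each of $G_d$ and $P_d$ is admissible in dimension $d+2$ if and only if $x\ge x_Q$.

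*Proof.* The Fourier transform of this function is $f-\partial_yf$, where $f=y^{-1}S_Q(\omega/y)$. With $y^2/\omega^2=e^{-s}$ and $c=1/(2Q^2)-1$,

$$
\frac{y\,\partial_yf}{f}=1+\frac{2\sinh s}{\cosh s+c}.
$$

The supremum over $s$ is $3$ if $c\ge0$, and $1+2/\sqrt{1-c^2}$ if $c<0$. In both cases it equals $x_Q$. For $D=d+2$, both (5) and (6) run through the functions $(1+u)e^{-yu}$ with $y>x$. ∎

## III. LDHO Kernels with Linear Dispersion

Without resonance, the condition of Proposition 1 suffices for $P_d$ in all dimensions. This holds for a larger class of kernels. Completely monotone functions are extended holomorphically to the right half-plane.

**Theorem 1 (A dimension-free oscillator class).** Let $Q\le1/\sqrt2$ and $x\ge3$, and let $\varphi$ be completely monotone on $(0,\infty)$. Then

$$
C(r,t)=\mathcal T\big[(1+u)e^{-xu}\varphi\big((1+u)^2+r^2\big)\big](t) \tag{7}
$$

is a positive mixture of products $e^{-sr^2}c(t)$, with $s\ge0$ and $c$ non-negative definite. In particular, it is admissible in every dimension.

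*Proof.* See Appendix A. ∎

**Theorem 2 (Maximal dimension for linear dispersion).** For every $d\ge0$:

1. If $x<x_Q$, then $D_{\max}(P_d)=d$.
2. If $Q\le1/\sqrt2$ and $x\ge3$, then $D_{\max}(P_d)=\infty$.
3. If $Q>1/\sqrt2$ and $x\ge x_Q$, then $d+2\le D_{\max}(P_d)<\infty$.

*Proof.* As $w\to0$, we have $K_\mu(w)\sim c_\mu w^{-\mu}$ for $\mu>0$ and $K_0(w)\sim-\log w$. Hence (6) tends to $(1+u)e^{-xu}$ locally uniformly as $k\to0$. By Lemma 1 and Proposition 1, admissibility in any dimension $D>d$ forces $x\ge x_Q$. This proves part 1.

Part 2 is Theorem 1 with $\varphi(w)=w^{-(d+1)/2}$. Part 3 follows from Proposition 1 and Theorem 4 below. ∎

*Remark 2 (All or nothing).* A non-resonant kernel $P_d$ that is admissible in one additional dimension is admissible in all dimensions. In the original hyperparameters, this happens exactly when $\epsilon\ge3\xi$.

## IV. LDHO Kernels with Quadratic Dispersion

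### A. Overdamping and critical damping

**Theorem 3 (Exact maximal dimension).** Let $Q\le1/2$. Then $G_d$ is admissible in dimension $D=d+2m$ if and only if $x$ is at least the largest real root $y$ of

$$
(y-m)^3-3m(y-m)-2m=0. \tag{8}
$$

For $m\ge1$, this condition reads

$$
x\ge m+2\sqrt m\,\cos\!\Big(\tfrac13\arccos\tfrac1{\sqrt m}\Big).
$$

*Proof.* This is the case $n=3$ of Theorem 5. See the end of Appendix C. ∎

For $D-d=1,2,3,4$, the thresholds are approximately $1.976$, $3$, $3.898$ and $4.732$. The overdamped example plotted in [1] has $d=2$ and $x=20$, so its maximal dimension is $28$.

### B. Underdamping

Let $Q>1/2$, and write $\lambda=\lambda_1=e^{i\theta}$ with $0<\theta<\pi/2$ and $\cos\theta=1/(2Q)$. Define

$$
\Lambda_G(Q)=\sup_{v>0}\frac{\log(1+v+Q^2v^2)}{v}.
$$

The same method covers the resonant kernels $P_d$. For these, put $\eta(w)=\sqrt{1+w^2}-\log(1+\sqrt{1+w^2})$ and

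$$
\Lambda_P(Q)=\sup_{z,t>0}\frac{\eta(z)-\operatorname{Re}\eta(z(1+\lambda t))}{t\cos\theta}.
$$

**Theorem 4 (Sharp asymptotics).** Fix $d$ and $Q>1/2$. Then $D_{\max}(G_d)$ is finite for every $x>0$, and

$$
D_{\max}(G_d)\sim\frac{2x}{\Lambda_G(Q)}\qquad(x\to\infty).
$$

If $Q>1/\sqrt2$, then $0<\Lambda_P(Q)<\infty$, and the same statements hold for $P_d$ with $\Lambda_P$ in place of $\Lambda_G$.

*Proof.* See Appendix B. ∎

*Remark 3 (Role of resonance).* Comparison with the series of $e^v$ shows that $\Lambda_G=1$ for $Q\le1/\sqrt2$ and $\Lambda_G>1$ otherwise. Together with Theorem 3, this gives $D_{\max}(G_d)\sim2x$ exactly when the oscillator is non-resonant. Crossing critical damping has no effect at leading order.

## V. Properties of the Extended Kernels

*a) Marginal kernels.* For $d\ge1$, the temporal marginals are mixtures of oscillator covariances. For $d=0$, both equal the single oscillator covariance $\rho_Q(xt)$. In the original units, neither the spatial nor the temporal marginal then depends on $b$ or $\xi$. Theorems 2–4 with $d=0$ therefore describe how strong the interaction can be in these families when both marginals are held fixed.

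*b) Hole effect.* For $Q>1/2$, the minimum of $\rho_Q$ is $-\exp(-\pi/\sqrt{4Q^2-1})$. By Theorems 2–4, a kernel (3) or (4) that is admissible in all dimensions has $Q\le1/\sqrt2$. Its temporal correlation is therefore at least $-e^{-\pi}\approx-0.043$. The deep temporal holes exhibited in [1] occur only for kernels with finite maximal dimension.

*c) Spheres.* If $\vartheta$ is the great-circle distance, then $e^{-s\vartheta}$ is non-negative definite on every sphere [11]. Under the hypotheses of Theorem 1, replacing $r^2$ by $\vartheta$ in (7) thus gives a space-time covariance on every sphere.

## VI. Kernels with Other Temporal Modes

Let $\rho$ be a correlation function with spectral density

$$
S(\omega)=|\omega|^{-n-1}\int_{(0,\infty)}e^{-s/\omega^2}\,\pi_0(ds),\qquad\omega\ne0, \tag{9}
$$

where $n\ge1$ is real and $\pi_0$ is a finite positive measure. For $d\ge1$, the associated hybrid spectral kernel is

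$$
G_d^\rho(\|\mathbf r\|,t)=\pi^{-d/2}\int_{\mathbb R^d}e^{i\mathbf k\cdot\mathbf r-k^2}\rho\big((x+k^2)t\big)\,d\mathbf k .
$$

The class (9) contains every density proportional to a finite product $\prod_j(\omega^2+\beta_j^2)^{-\alpha_j}$ with $\alpha_j,\beta_j>0$ and $n=2\sum_j\alpha_j-1\ge1$. In that case $\pi_0$ is a multiple of a convolution of gamma laws. This covers Matérn modes of smoothness $n/2$, and generative ODEs of any order with real characteristic roots.

**Theorem 5 (The threshold depends only on smoothness).** Assume (9). Then $G_d^\rho$ is admissible in dimension $D=d+2m$ if and only if $x\ge x_{m,n}$, where $x_{m,n}$ is the largest positive zero of Tricomi's function $U(-m,n-m+1,\cdot)$. This zero exists and is at least $m$, with equality for $n=1$.

*Proof.* See Appendix C. ∎

*Remark 4 (Ornstein–Uhlenbeck modes).* The quadratic Ornstein–Uhlenbeck kernel of [1] has $n=1$ and, in the notation used there, $x=a\beta/b$. It is admissible exactly when $D\le d+2a\beta/b$. In this one case, sufficiency also follows from the known infinite divisibility of $(1+|t|)e^{-|t|}$ [12].

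*Remark 5 (Dimension and smoothness).* Kummer's transformation [13, §13.2] gives $x_{m,n}=x_{n,m}$. Half the excess dimension and twice the Matérn smoothness thus enter the threshold symmetrically.

## VII. Conclusions

The LDHO kernels admissible in all dimensions are exactly those with linear dispersion, no resonance, and $\epsilon\ge3\xi$. For quadratic dispersion with modes in the class (9), the admissibility threshold depends on the modes only through their smoothness.

We have not found the exact threshold in every dimension for $G_d$ with $Q>1/2$, or for $P_d$ with $Q>1/\sqrt2$. In those cases we have the exact threshold in dimension $d+2$ and the sharp asymptotics of Theorem 4.

## Appendix A. Proof of Theorem 1

**Lemma 2 (A non-negative definite mixing density).** Let $\delta>0$ and $A=(3+\delta)^2/(2\delta)$. For $0\le w<1$, put $V=w/(1-w)$ and

$$
\kappa(w)=(2+\delta+2AV)(1+V)^{3/2}e^{-AV}.
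$$

Put $\kappa=0$ on $[1,\infty)$. Then $\kappa(|w|)$ is non-negative definite on $\mathbb R$.

*Proof.* Integration by parts gives $\omega\int_0^1\kappa\cos\omega w\,dw=\int_0^1(-\kappa')\sin\omega w\,dw$. It suffices to show that the right side is non-negative for $\omega>0$.

We have $A\ge6$. Also $2A\delta=(3+\delta)^2\ge8+8\delta$, so

$$
\delta\ge\delta_0:=\frac4{A-4},\qquad 0<\delta_0\le2.
$$

Write $E_\alpha=(1+V)^\alpha e^{-AV}$ and $Z=A(1+V)\ge6$. Primes denote $d/dw=(1+V)^2\,d/dV$. Then $wE_{\alpha+1}=VE_\alpha$, and

$$
-E_\alpha'=(Z-\alpha)E_{\alpha+1},\qquad E_\alpha''=L_\alpha E_{\alpha+2},\qquad -E_\alpha'''=M_\alpha E_{\alpha+3},
$$

where

$$
\begin{aligned}
L_\alpha&=Z^2-2(\alpha+1)Z+\alpha(\alpha+1),\\
M_\alpha&=Z^3-3(\alpha+2)Z^2+3(\alpha+1)(\alpha+2)Z-\alpha(\alpha+1)(\alpha+2).
\end{aligned}
$$

Set $\gamma=A(3-\delta_0)$ and $p=2A^2-\gamma$, so that $0<p<2A^2$. Differentiation gives $-\kappa'=h_1+h_2$, where

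$$
h_1=(1+\gamma V^2)E_{5/2}-(\delta-\delta_0)E_{3/2}',\qquad
h_2=p\,wE_{9/2}+\frac{10}{A-4}E_{5/2}.
$$

*The term $h_1$.* Since $L_{3/2}>0$ for $Z\ge6$, the function $-E_{3/2}'$ is positive and decreasing. Next,

$$
\gamma=3A-4-\frac{16}{A-4}\le4A-16<(A-5/2)^2 .
$$

The logarithmic derivative of $(1+\gamma V^2)E_{5/2}$ with respect to $V$ is therefore at most $\sqrt\gamma+5/2-A<0$. Thus $h_1$ is positive and decreasing, and its sine transform is non-negative.

*The term $h_2$.* Put $q=h_2/w$. We claim that $q''-wq'''\ge0$. The derivative formulas give

$$
\frac{w^3(q''-wq''')}{E_{5/2}}=\frac{10R}{A-4}+pV^3(1+V)\big(L_{9/2}+VM_{9/2}\big), \tag{10}
$$

where $R=8+8V(Z-5/2)+4V^2L_{5/2}+V^3M_{5/2}$. With $\zeta=A-6\ge0$,

$$
\begin{aligned}
R={}&8+28V+59V^2+\tfrac{753}8V^3+\tfrac{207}2V^4+162V^5+216V^6\\
&+\zeta\big(8V+28V^2+\tfrac{245}4V^3+\tfrac{381}4V^4+162V^5+108V^6\big)\\
&+\zeta^2\big(4V^2+\tfrac{25}2V^3+31V^4+\tfrac{81}2V^5+18V^6\big)+\zeta^3V^3(1+V)^3 .
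\end{aligned}
$$

In the first two lines, pair $V^{3-j}$ with $V^{3+j}$ and apply the arithmetic-geometric mean inequality. This gives

$$
R\ge\big[(83+134+155+94)+\zeta(72+103+61)\big]V^3\ge230(A-4)V^3 .
$$

So the first term on the right of (10) is at least $2300V^3$.

For the second term, put $z=Z-9\ge-3$. Then

$$
M_{9/2}=z^2\big(z+\tfrac{15}2\big)-\tfrac34z-\tfrac{369}8\ge\tfrac92z^2-\tfrac34z-\tfrac{369}8\ge-47 .
$$

Using $AV=Z-A$, $A\ge6$ and $L_{9/2}+47>0$, we get

$$
\begin{aligned}
2A^2(1+V)(L_{9/2}+VM_{9/2})&\ge2Z\big[6(L_{9/2}+47)-47Z\big]\\
&=12Z^3-226Z^2+861Z\\
&=(12Z+14)(Z-10)^2-59(Z-10)+310-2300 .
\end{aligned}
$$

This exceeds $-2300$, because $59^2<4\cdot14\cdot310$. Since $0<p<2A^2$, the second term in (10) is at least $-2300V^3$. The claim follows.

We now use the spherical mixture representation of [8]. Put $\chi=-(q''/w)'$, which is non-negative by the claim. All derivatives of $q$ vanish at $1$, so

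$$
q(w)=\frac16\int_w^1(v-w)^2(2v+w)\,\chi(v)\,dv .
$$

Moreover,

$$
\int_0^vw(v-w)^2(2v+w)\sin\omega w\,dw=\frac{48}{\omega^5}\Big(\sin\frac{v\omega}2-\frac{v\omega}2\cos\frac{v\omega}2\Big)^2 .
$$

The function $h_2=wq$ is integrable, so Fubini's theorem shows that its sine transform is non-negative. ∎

*Proof of Theorem 1.* We first show that, for $Q\le1/\sqrt2$ and $s\ge0$, the function

$$
c_s=\mathcal T[f_s],\qquad f_s(u)=(1+u)e^{-(3+2s)u-su^2},
$$

is non-negative definite. This property is preserved by pointwise limits, so we may assume $s>0$, $Q<1/\sqrt2$ and $Q\ne1/2$. Then $\operatorname{Re}\lambda_j^2>0$.

For $|\arg u|<\pi/4$ and $y>0$,

$$
e^{-yu}=\int_0^\infty(\pi v)^{-1/2}\,y\,e^{-y^2v-u^2/4v}\,dv .
$$

Apply $1-\partial_y$, set $y=3+2s$, and multiply by $e^{-su^2}$. The substitution $4sv=w/(1-w)$ then gives

$$
f_s(u)=\frac1{\sqrt{4\pi s}}\int_0^1w^{-1/2}e^{-su^2/w}\kappa(w)\,dw, \tag{11}
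$$

with $\kappa$ as in Lemma 2 for $\delta=2s$.

By Lemma 2 and Bochner's theorem, $\kappa(w)=\int\cos(\beta w)\,\nu(d\beta)$ for a finite positive measure $\nu$. Hence, for $\operatorname{Re}z>0$,

$$
F(z):=\int_0^\infty e^{-zw}\kappa(w)\,dw=\int\frac{z}{z^2+\beta^2}\,\nu(d\beta).
$$

Let $a=\omega^2/4s>0$. By (11), the Fourier transform of $f_s(\lambda_j|t|)$ is $F(a/\lambda_j^2)/(2s\lambda_j)$. Since $\lambda_1\lambda_2=1$,

$$
\begin{aligned}
\hat c_s(\omega)&=\frac{\lambda_2^2F(a\lambda_2^2)-\lambda_1^2F(a\lambda_1^2)}{2s(\lambda_2-\lambda_1)}\\
&=\frac{Q^{-2}-2}{2sQ}\int\frac{a\beta^2\,\nu(d\beta)}{(a^2\lambda_1^4+\beta^2)(a^2\lambda_2^4+\beta^2)} .
\end{aligned}
$$

The two factors in the denominator are either positive or nonzero complex conjugates. Thus $\hat c_s\ge0$.

Finally, Bernstein's theorem provides positive measures $\nu_1,\nu_2$ with

$$
\varphi(w)=\int e^{-s_1w}\nu_1(ds_1),\qquad e^{-(x-3)\sqrt w}=\int e^{-s_2w}\nu_2(ds_2).
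$$

Substitution in (7) gives

$$
C(r,t)=e^{x-3}\iint e^{-s_1-s_2}\,e^{-s_1r^2}\,c_{s_1+s_2}(t)\,\nu_1(ds_1)\,\nu_2(ds_2).
$$

The integrals converge absolutely because $\operatorname{Re}\big[(1+\lambda_j|t|)^2\big]\ge1$. ∎

## Appendix B. Proof of Theorem 4

### A. A common form for the modes

We write (5) and (6) as

$$
g(u)=H(u)\exp\big(-xu-N\phi_z(u)\big),\qquad z>0. \tag{12}
$$

For $G_d$, take $N=m$, $z=k^2/N$, $\phi_z(u)=zu-\log(1+u)$ and $H=1$. For $P_d$, take $N=\mu$, $z=k/N$ and $\phi_z(u)=\eta(z(1+u))-\eta(z)$.

We use the uniform expansion [13, §10.41]

$$
K_N(Nw)=\sqrt{\frac\pi{2N}}\;\frac{w^{-N}e^{-N\eta(w)}}{(1+w^2)^{1/4}}\,\big(1+O(1/N)\big),
$$

valid as $N\to\infty$, uniformly in each sector $|\arg w|\le\theta'<\pi/2$. If $u$ is within distance $1/2$ of the ray $\lambda[0,\infty)$, then $1+u$ lies in such a sector. For $P_d$ we therefore have, uniformly in these $u$ and in $z$,

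$$
H(u)=(1+u)\Big(\frac{1+z^2}{1+z^2(1+u)^2}\Big)^{1/4}\big(1+O(1/N)\big).
$$

In both cases the following facts hold for large $N$, within distance $1/4$ of the ray.

- (i) $|H(u)|\le C(1+|u|)$. Also $H(u)\to1$ as $u\to0$ and $N\to\infty$, uniformly in $z$.
- (ii) $|\phi_z'|+|\phi_z''|\le C(1+z)$, and $\phi_z''(0)>0$.
- (iii) There is $z_0$ such that $\operatorname{Re}\phi_z(\lambda t)\ge\frac12zt\cos\theta$ for $z\ge z_0$ and $t\ge0$.

For $G_d$ these are immediate. For $P_d$, the derivative $\eta'(w)=w/(1+\sqrt{1+w^2})$ is bounded in the sector and tends to $1$ at infinity, while $\eta''>0$ on the positive axis. Cauchy's estimate gives the bound on $\phi_z''$.

Define

$$
\Lambda=\sup_{z,t>0}\frac{-\operatorname{Re}\phi_z(\lambda t)}{t\cos\theta}.
$$

It is finite by (ii) and (iii). For $G_d$, the substitution $t=Qv$ gives $\Lambda=\Lambda_G\ge1$. For $P_d$ we have $\Lambda=\Lambda_P$, and for fixed $t$,

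$$
\operatorname{Re}\phi_z(\lambda t)=\tfrac14z^2(2t\cos\theta+t^2\cos2\theta)+O(z^4)\qquad(z\to0).
$$

Thus $\Lambda_P>0$ if $\cos2\theta<0$, that is, if $Q>1/\sqrt2$.

Fix $0<\delta<\Lambda$. We show that, for all large $N$, the kernel is admissible if $x\ge(\Lambda+\delta)N$ and is not admissible if $x\le(\Lambda-\delta)N$. Since $D=2N+O(1)$, this proves the theorem. Note that (1) becomes

$$
\mathcal T[g](t)=\operatorname{Re}\big[(1+i\cot\theta)\,g(\lambda|t|)\big].
$$

### B. Failure of admissibility

Consider a sequence with $N\to\infty$ and $x\le(\Lambda-\delta)N$. Passing to a subsequence, assume $x/N\to\alpha<\Lambda$. There are $z>0$ and a compact interval $I\subset(0,\infty)$ of positive length on which $J(t)=\alpha\lambda t+\phi_z(\lambda t)$ has negative real part.

The function $\operatorname{Im}J$ is real-analytic, and $\operatorname{Im}J''(0)=\phi_z''(0)\sin2\theta\ne0$. It is therefore nonconstant on $I$. The factor $H(\lambda t)$ converges uniformly on $I$ to a nonvanishing function.

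By (12), $|g(\lambda t)|\to\infty$ uniformly on $I$, while its argument eventually varies by more than $2\pi$. Hence $\mathcal T[g](t)>1=\mathcal T[g](0)$ for some $t\in I$. Lemma 1 excludes admissibility.

### C. Admissibility

Consider any sequence of triples $(N,x,z)$ with $N\to\infty$ and $x\ge(\Lambda+\delta)N$. By Lemma 1, it suffices to show that $\mathcal T[g]$ is eventually non-negative definite. The constants $c,C>0$ below depend only on $Q$ and $\delta$.

The definition of $\Lambda$ for $z\le z_0$, and (iii) for $z\ge z_0$, give

$$
\operatorname{Re}\big[x\lambda t+N\phi_z(\lambda t)\big]\ge c\,\big(x+N(1+z)\big)\,t. \tag{13}
$$

Put $a=x+N\phi_z'(0)$. By (ii), and by (13) as $t\to0$, the number $a$ is comparable to $x+N(1+z)$. In particular, $a\to\infty$.

Let $\psi(u)=xu/a+N\phi_z(u/a)$. Within distance $1$ of the ray,

$$
\psi(0)=0,\quad\psi'(0)=1,\quad|\psi'|\le C,\quad|\psi''|\le C/a,\quad\operatorname{Re}\psi(\lambda t)\ge ct .
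$$

Together with (i), this shows that $g(u/a)\to e^{-u}$ locally uniformly there, and that $|g(u/a)|\le Ce^{-c|u|}$.

Put $\Delta(t)=\mathcal T[g](t/a)-\rho_Q(t)$. Cauchy's estimates and dominated convergence give

$$
\int_0^\infty\big(|\Delta|+|\Delta^{(4)}|\big)\,dt\to0 .
$$

Every function of the form (1) has derivative zero at $0+$. Four integrations by parts therefore yield

$$
\hat\Delta(\omega)=-\frac2{\omega^4}\int_0^\infty\Delta^{(4)}(t)(1-\cos\omega t)\,dt .
$$

It follows that $\sup_\omega(1+\omega^4)|\hat\Delta(\omega)|\to0$. By (2), $S_Q(\omega)\ge c/(1+\omega^4)$. Hence $S_Q+\hat\Delta\ge0$ eventually. ∎

## Appendix C. Proofs of Theorems 5 and 3

### A. Reduction to a fractional derivative

For smooth functions that decay exponentially with all their derivatives, define the Weyl operators

$$
W^{-\alpha}f(y)=\frac1{\Gamma(\alpha)}\int_0^\infty v^{\alpha-1}f(y+v)\,dv,\qquad W^m=W^{m-j}(-\partial_y)^j,
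$$

where $\alpha>0$ and $j>m$ is an integer. They commute with translations and satisfy

$$
W^{-m}W^mf=f,\qquad W^m[f(c\,\cdot)](y)=c^m(W^mf)(cy),\qquad W^me^{-cy}=c^me^{-cy}.
$$

Put $f_\omega(y)=e^{-y}y^{-1}S(\omega/y)$. Up to a positive constant, the spectral density of $G_d^\rho$ on $\mathbb R^d\times\mathbb R$ is $f_\omega(x+k^2)$. Uniformly in $c\ge0$ and $y\ge x$,

$$
\big|\partial_y^j\big(y^ne^{-y-cy^2}\big)\big|\le C_j\,y^ne^{-y-cy^2/2}. \tag{14}
$$

By (9), it follows that $\int|\partial_y^jf_\omega(y)|\,d\omega\le C_j'e^{-y}$. Thus $(W^mf_\omega)(x+k^2)$ is integrable on $\mathbb R^D\times\mathbb R$.

Polar coordinates give $\int_{\mathbb R^{2m}}f(y+\|\mathbf v\|^2)\,d\mathbf v=\pi^mW^{-m}f(y)$. Integrating $(W^mf_\omega)(x+k^2)$ over the last $2m$ spatial frequencies therefore gives a positive multiple of the original density. Its inverse Fourier transform is radial in space, so it is a positive multiple of $G_d^\rho$. This is the descente of [7], [8].

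By Bochner's theorem, admissibility in dimension $D$ is equivalent to

$$
W^mf_\omega(y)\ge0\qquad\text{for all }y\ge x,\ \omega\ne0. \tag{15}
$$

For real $n$, $y>0$ and $\sigma\ge0$, define

$$
\Phi_n(y,\sigma)=W_v^m\big[v^ne^{-yv-\sigma v^2}\big]\Big|_{v=1}.
$$

Then $\partial_y\Phi_n=-\Phi_{n+1}$ and $\partial_\sigma\Phi_n=-\Phi_{n+2}$, so $\Phi_n$ solves the backward heat equation. By (9) and scaling,

$$
W^mf_\omega(y)=|\omega|^{-n-1}y^{n-m}\int\Phi_n\big(y,sy^2/\omega^2\big)\,\pi_0(ds). \tag{16}
$$

The integral representation of $U$ [13, §13.4], continued analytically in $m$, gives

$$
\Phi_n(y,0)=e^{-y}U(-m,n-m+1,y).
$$

### B. Positivity under the backward heat flow

**Lemma 3 (Basic properties).** As $y\to\infty$, we have $\Phi_n(y,\sigma)\sim y^me^{-y-\sigma}$, uniformly for bounded $\sigma$. Also,

$$
2\sigma\Phi_{n+2}+(y-2\sigma)\Phi_{n+1}=(y+n-m)\Phi_n-n\Phi_{n-1}. \tag{17}
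$$

For $n\ge1$, the function $\Phi_n(\cdot,0)$ has a largest zero $x_{m,n}\ge m$, and it changes sign there.

*Proof.* The substitution $v=1+u/y$ gives

$$
y^{-m}e^y\Phi_n=W_u^m\big[e^{-u}(1+u/y)^ne^{-\sigma(1+u/y)^2}\big]\Big|_{u=0}.
$$

This tends to $e^{-\sigma}$ by dominated convergence, uniformly for bounded $\sigma$.

Differentiating $W^m[f(1+c(v-1))](1)=c^mW^mf(1)$ at $c=1$ gives $W^m[(v-1)f'](1)=mW^mf(1)$. The choice $f=v^ne^{-yv-\sigma v^2}$ yields (17).

Finally, $\Phi_0(y,0)=y^me^{-y}$, so $\Phi_1(y,0)=(y-m)y^{m-1}e^{-y}$ and $x_{m,1}=m$. For $n>1$,

$$
\frac1{\Gamma(n-1)}\int_0^\infty u^{n-2}\,\Phi_n(m+u,0)\,du=\Phi_1(m,0)=0,
$$

so there is a zero beyond $m$. All positive zeros are simple, because $U$ solves a second-order linear ODE that is regular on $(0,\infty)$. ∎

**Lemma 4 (No zeros beyond the initial largest zero).** If $n\ge1$, then $\Phi_n(y,\sigma)>0$ for all $y>x_{m,n}$ and $\sigma\ge0$.

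*Proof.* Fix $y_0>x_{m,n}$, and suppose that $\Phi_n$ vanishes somewhere in $[y_0,\infty)\times[0,\infty)$. By Lemma 3, there is a least $\sigma>0$ for which this happens, say at $y_1\ge y_0$.

Put $F=\Phi_n(\cdot,\sigma)$. By minimality, $F\ge0$ on $[y_0,\infty)$ and $\partial_\sigma\Phi_n(y_1,\sigma)\le0$. Therefore

$$
F(y_1)=0,\qquad F'(y_1)\ge0,\qquad F''(y_1)\ge0 .
$$

Since $\Phi_{n-1}(y_1,\sigma)=\int_{y_1}^\infty F$, equation (17) at $y_1$ reads

$$
(y_1-2\sigma)F'(y_1)=2\sigma F''(y_1)+n\int_{y_1}^\infty F>0 .
$$

Hence $F'(y_1)>0$ and $y_1>2\sigma$.

Now apply (17) with $n+1$ in place of $n$:

$$
2\sigma F'''=(y-2\sigma)F''+(y+n+1-m)F'+(n+1)F .
$$

All coefficients are positive on $[y_1,\infty)$, because $y_1>\max(2\sigma,m)$. In particular, $F'''(y_1)>0$. At a first zero of $F'''$ beyond $y_1$, the values of $F$, $F'$ and $F''$ would all be positive, which the equation forbids. Thus $F'''>0$ on $[y_1,\infty)$, and $F\to\infty$. This contradicts Lemma 3. ∎

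### C. Completion of the proofs

*Proof of Theorem 5.* If $x\ge x_{m,n}$, then (15) follows from (16), Lemma 4 and continuity.

If $x<x_{m,n}$, choose $y\ge x$ with $\Phi_n(y,0)<0$. By (14), $\Phi_n(y,\cdot)$ is bounded. As $\omega\to\infty$, the integral in (16) therefore tends to $\pi_0((0,\infty))\,\Phi_n(y,0)<0$. So (15) fails. ∎

*Proof of Theorem 3.* For $Q\le1/2$, the roots $\lambda_j$ are positive, so (2) has the form (9) with $n=3$. Moreover,

$$
\Phi_3(y,0)=-\partial_y^3\big(y^me^{-y}\big)=y^{m-3}e^{-y}\big[(y-m)^3-3m(y-m)-2m\big].
$$

Theorem 5 now gives (8) for $d\ge1$. By Lemma 1, admissibility depends on $d$ and $D$ only through $m$, so the result also holds for $d=0$. The explicit condition for $m\ge1$ is the trigonometric solution of the cubic. ∎
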